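# The optimal approximation ratio for the minimum majority problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum majority problem, one seeks a smallest multiset of columns of $A\in\{-1,1\}^{m\times n}$ whose sum is positive in every row. We show that, for $n\times n$ matrices, it is NP-hard to tell whether the optimum is at most $\sqrt n$ or at least $cn$, where $c>0$ is an absolute constant. Discrepancy rounding achieves the ratio $O(\sqrt n)$, so this is tight up to a constant factor.

More generally, assume $\mathrm P\ne\mathrm{NP}$ and let $m$, $n$ and $k$ be polynomially related. The best polynomial-time approximation ratio for $m\times n$ matrices is $\Theta(\sqrt{n\ln(1+m/n)})$. If the optimum is promised to be at most $k$, the best ratio is the smaller of this and $\Theta(k\ln(2+m/k^2))$.

## 1 Introduction

For $A\in\{-1,1\}^{m\times n}$, let $\mathrm{opt}(A)$ be the least value of $\sum_j x_j$ over nonnegative integer vectors with $A\mathbf x\ge\mathbf 1$. If $A_{ij}$ records whether classifier $j$ is right on example $i$, this is the size of the smallest majority vote that fits the data.

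Boosting finds a solution of value $O(\mathrm{opt}^2\log m)$ [11]. Long [14] asked whether this can be improved. For $m\ge k^3/(r+1)^2$ and $k$ large compared with $r$, he gave instances whose level-$r$ Lovász-Schrijver and Sherali-Adams relaxations have value at most $k$, and whose optimum is $\Omega((k/(r+1))^2\log m)$. He also contrasted this quadratic guarantee with the usual kind, in which the ratio depends only on the size of the instance.

We determine the best guarantee of the usual kind, and where it takes over from the quadratic one. The lower bound applies to all polynomial-time algorithms. Define
$$\rho(m,n)=\sqrt{n\ln(1+m/n)},\qquad R(k,m,n)=\min\{\rho(m,n),\ k\ln(2+m/k^2)\}.$$
Up to a constant factor, $\rho$ is Spencer's discrepancy bound [21]. It is $\Theta(\sqrt m)$ when $m\le n$.

**Theorem 1** *There are absolute constants $c,c_0>0$ such that, for every fixed $\alpha\ge c_0$, a deterministic polynomial-time algorithm does the following. Given a 3-CNF formula $\varphi$ of large enough size $N$, and integers $k,m,n\in[N^{c_0},N^\alpha]$, it outputs $A\in\{-1,1\}^{m\times n}$ such that*

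- *if $\varphi$ is satisfiable, then $\mathrm{opt}(A)\le k$;*
- *otherwise, $\mathrm{opt}(A)\ge c\,k\,R(k,m,n)$.*

Taking $m=n$ and $k=\lfloor\sqrt n\rfloor$ gives the case of most interest.

**Corollary 2** *For some constant $c'>0$, it is NP-hard to distinguish $n\times n$ instances with $\mathrm{opt}\le\sqrt n$ from those with $\mathrm{opt}\ge c'n$.*

Known rounding methods give a solution of value $O(\mathrm{opt}\cdot R(\mathrm{opt},m,n))$, as we verify in Section 5. So Theorem 1 is tight throughout its range, unless $\mathrm P=\mathrm{NP}$. Since $k$ is polynomial in $N$, it also limits algorithms that run in time $\mathrm{poly}(m,n,\mathrm{opt})$. In the part of the range where $m\ge k^3$ and $n\ge k^2\ln m$, the threshold is $\Theta(k^2\log m)$, in agreement with Long's gaps.

**Other Related Work.** Hardness results for sparse linear separators and for pruning ensembles appear in [1, 22]. Grønlund, Larsen and Mathiasen [7] used discrepancy to sparsify ensembles, and showed that their bound is existentially tight for square matrices. That result compares sparse solutions with fractional ones, so it does not limit algorithms that compete with the integer optimum.

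Charikar, Newman and Nikolov [5] proved that distinguishing discrepancy $0$ from $\Omega(\sqrt n)$ is NP-hard. We borrow their use of Hadamard matrices to enforce many equations in the $\ell_2$ norm. Our setting has a further difficulty: a solution may be $\sqrt n$ times too large, and this lets it imitate a fractional solution.

Hair and Sahai [9] recently obtained NP-hardness factors of $n^{1/2-\epsilon}$ for the Euclidean shortest vector problem and $n^{1-\epsilon}$ for minimum distance. Before this work, they used a small family of maps that is nearly injective on a much larger list of labels, an idea that is also central here. We do not use their theorems, and cannot afford a loss of $n^\epsilon$.

**Techniques.** We first build a linear program whose variables form probability distributions, some of which are marked. If $\varphi$ is satisfiable, all the distributions can be point masses. If it is not, the marked ones are nearly uniform on average, in *every* fractional solution. The program is only slightly larger than the domain of one marked distribution. The construction resembles Kilian's commitment to a PCP by a Merkle tree [12, 17], with lossless expanders in place of cryptographic hash functions.

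We then make many integer copies of each marked distribution. Copies of a point mass can agree exactly. Small integer vectors whose average is nearly uniform must disagree a great deal, and we add rows that detect this. To get the factor $\sqrt{\ln(m/n)}$, we combine rows along expander walks, in the spirit of Rabani and Shpilka [18].

## 2 Preliminaries

We set $\mathrm{opt}(A)=\infty$ if there is no solution, and write $\mathrm{opt}_L(A)$ for the optimum over real $\mathbf x\ge\mathbf 0$. For a vector $\mu$ indexed by the domain of a map $\pi$, let $(\pi_*\mu)(y)=\sum_{x:\pi(x)=y}\mu(x)$. The uniform distribution on the relevant set is $\upsilon$. Throughout, $N$ is large enough.

**Lemma 3** *From $G\in\{-1,0,1\}^{m\times n}$ one can construct $A\in\{-1,1\}^{2m\times 2n}$ with $\mathrm{opt}(G)\le\mathrm{opt}(A)\le2\,\mathrm{opt}(G)$.*

**Proof:** Replace each nonzero entry with a $2\times2$ block of copies of it, and each zero with $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. A solution for $G$ gives one for $A$ by using both copies of each column. Conversely, averaging the two copies of each row shows that the sums of paired variables form a solution for $G$. ∎

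We use four known results. The first is the PCP theorem.

**Lemma 4 ([2])** *For some $\gamma>0$, there is a polynomial-time map $\varphi\mapsto\psi$ between 3-CNF formulas that preserves satisfiability and has the following property. If $\varphi$ is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the clauses of $\psi$.*

**Lemma 5 ([8])** *For large $\ell$, one can construct in time $\mathrm{poly}(\ell)$ a family of at most $4\ell^{16}$ linear maps $f_a:\mathbb F_2^{\ell^2}\to\mathbb F_2^\ell$ such that $\mathbf E_a|f_a(X)|\ge(1-\ell^{-5})|X|$ whenever $|X|\le2^{\ell/3}$.*

To obtain this form, take a power of two $B\in[\ell^8,2\ell^8)$. Let $e=\lfloor\ell/(2\log_2B)\rfloor$, and let $E$ be irreducible of degree $\ell^2$ over $\mathbb F_{B^2}$. Read the input as a polynomial $F$ with $0/1$ coefficients. For $a\in\mathbb F_{B^2}$, let
$$f_a(F)=\big((F^{B^i}\bmod E)(a)\big)_{0\le i<e}.$$
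By [8, Theorem 3.3], a set of size at most $B^e$ loses on average at most a fraction $\ell^2Be/B^2\le\ell^{-5}$ of its size. Also $B^e\ge2^{\ell/3}$. The maps are $\mathbb F_2$-linear because $B$ is a power of two, as observed in [6]. We call $a$ a *seed*, and pad short inputs and outputs with zeros.

**Lemma 6 ([19])** *Fix $\eta>0$. For large $\ell$ divisible by 5, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^{O(\log^3\ell)}\to\{0,1\}^{\ell/5}$ such that*
$$\mathbf E_y\|\mathrm{Ext}(\cdot,y)_*\mu-\upsilon\|_1\le\eta$$
*for every distribution $\mu$ whose probabilities are all at most $2^{1-\ell/4}$.*

**Lemma 7 (Margulis, Gabber and Galil; see [10, Section 8])** *On any square number of vertices, there is an explicit 8-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $0.9$.*

## 3 Point masses versus uniform distributions

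A *system* consists of *tables* $p$, each with a finite label set $\Sigma_p$, and *arcs* $(p,p',\pi)$, where $p\ne p'$ and $\pi:\Sigma_p\to\Sigma_{p'}$. There is at most one arc for each ordered pair of tables.

A *solution* chooses labels $\sigma_p$ with $\pi(\sigma_p)=\sigma_{p'}$ on every arc. A *$\delta$-fractional solution* chooses probability distributions $\mu_p$ with $\|\pi_*\mu_p-\mu_{p'}\|_1\le\delta$ on every arc.

**Theorem 8** *There is a constant $c_1$ such that, given $\varphi$ and $H=2^h\ge N^{c_1}$, the following can be constructed in time $\mathrm{poly}(H)$: a system of at most $H^{0.01}$ tables with at most $H^{1.1}$ labels each, and a nonempty set of marked tables with label set $\{0,1\}^h$, such that*

- *if $\varphi$ is satisfiable, the system has a solution;*
- *otherwise, every $H^{-0.1}$-fractional solution has $\mathbf E_{p\text{ marked}}\|\mu_p-\upsilon\|_1\le1/5$.*

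### 3.1 Setup

Set
$$r=250,\quad \eta=\frac1{20r},\quad \ell=5\lceil h/r\rceil,\quad \epsilon=\ell^{-5},\quad L=2^{\ell/4}.$$
Let $\psi$ be given by Lemma 4, and let $N'=N^{O(1)}$ bound its numbers of variables and clauses. Fix a constant $g$ with $(1-\gamma)^g\le\eta$. A *test* is a $g$-tuple of clauses of $\psi$. Asymptotic notation refers to $h\to\infty$.

A *word* is a formal variable with values in $\mathbb F_2^\ell$. Each variable of $\psi$ has a *leaf word*, whose first bit is read as its truth value. Every other word is defined by a *gate*, which expresses it as a function of at most two earlier words. Words with the same definition are identified. In particular, a word does not depend on seeds that are not used to compute it.

**Digests.** Let $e=\lceil3\log_2\ell\rceil$. Given a list of at most $\ell^3$ words and seeds $\mathbf a'=(a'_1,\dots,a'_e)$, repeat entries until the list has length $2^e$, and put a complete binary tree over it. A node at height $i$ holds the word $f_{a'_i}(X,X')$, where $X$ and $X'$ are its children. The word at the root is the *digest* of the list with seeds $\mathbf a'$.

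**The main tree.** Place the leaf words at the leaves of a complete $\ell$-ary tree of depth $D=\lceil\log_\ell N'\rceil$, adding unused variables if needed. For large $c_1$ we have $D\le\ell$. For every test $\kappa$, and all seed sequences $\mathbf a=(a_1,\dots,a_D)$, $\mathbf a'$ and $\mathbf a''$, introduce the following words.

1. For each internal node $v$, of height $j$ and with children $v_1,\dots,v_\ell$, let $Y_v=f_{a_j}(Y_{v_1},\dots,Y_{v_\ell})$. At a leaf, $Y_v$ is the leaf word. By linearity, $Y_v$ is computed through $\ell$ partial sums, each of which is a word.
2. Let $W_v$ be the digest of $(Y_{v_1},\dots,Y_{v_\ell})$ with seeds $\mathbf a'$. This word does not depend on $a_j$.
3. Call an internal node *active* if it is an ancestor of a variable of $\kappa$. Let $\mathcal X$ consist of the words $Y_{v_i}$, the partial sums (including $Y_v$), and $W_v$, for all active $v$. Then $|\mathcal X|\le3gD(2\ell+1)\le\ell^3$. For $\theta=(\kappa,\mathbf a,\mathbf a',\mathbf a'')$, let $Z_\theta$ be the digest of $\mathcal X$ with seeds $\mathbf a''$.

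There are at most $(\ell N')^{17}$ choices of $\mathbf a$, and $2^{O(\log^2\ell)}$ choices of $\mathbf a'$ and $\mathbf a''$. So the number of words is $N^{O(1)}2^{o(h)}$.

An assignment to a set of words is *legal* if it satisfies every gate and clause whose words all lie in the set. A *local family* gives a distribution $\mu_S$ on legal assignments for each set $S$ of at most four words. We require that, for $S'\subset S$, the marginal of $\mu_S$ on $S'$ is within $\epsilon$ of $\mu_{S'}$ in $\ell_1$.

The probability of an event is computed in $\mu_S$, where $S$ is the set of words that the event mentions. Suppose that $\mathcal E,\mathcal E_1,\dots,\mathcal E_j$ together mention at most four words, and that every legal assignment to these words that lies in $\mathcal E$ lies in some $\mathcal E_i$. Passing to the distribution on all these words gives
$$\Pr(\mathcal E)\le\sum_{i=1}^j\Pr(\mathcal E_i)+(j+1)\epsilon.\tag{1}$$

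### 3.2 Two decoding lemmas

In this subsection and the next, $\Lambda$ denotes a subset of $\mathbb F_2^\ell$ of size at most $L$. The first lemma uses a blocking argument familiar from sparse recovery with expanders [4].

**Lemma 9** *For every distribution $\mu$ on $\mathbb F_2^{\ell^2}$, there are maps $G_a:\mathbb F_2^\ell\to\mathbb F_2^{\ell^2}$ with*
$$\mathbf E_a\max_\Lambda\ \mu\{x: f_a(x)\in\Lambda,\ G_a(f_a(x))\ne x\}\le3\epsilon.$$

**Proof:** Order the inputs by decreasing probability. Let $G_a(y)$ be the first preimage of $y$, if there is one. Split the order into consecutive blocks of size $M=\lfloor2^{\ell/3}\rfloor$, the last possibly smaller.

For $j\le M$, let $X_j$ consist of the first $j$ inputs. Exactly $j-|f_a(X_j)|$ of them are decoded wrongly, which is at most $\epsilon j$ on average. The restriction of $\mu$ to the first block is a nonnegative combination of the indicators of the sets $X_j$. So this block contributes at most $\epsilon$.

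In a later block $X$, at most $L+|X|-|f_a(X)|$ inputs map into any $\Lambda$. On average this bound is at most $L+\epsilon M\le2\epsilon M$. Each input in $X$ has probability at most $1/M$ times that of the preceding block. So the later blocks together contribute at most $2\epsilon$. ∎

Fix a local family. For words $Y,X$ and a map $F$, define
$$\mathrm{err}(Y,X;F)=\max_\Lambda\Pr(Y\in\Lambda,\ X\ne F(Y)).$$

**Lemma 10** *Fix a list of at most $\ell^3$ words, and let $W$ be its digest with seeds $\mathbf a'$. For each word $X$ of the list there is a map $F_X$, depending on $\mathbf a'$, such that $\mathbf E_{\mathbf a'}\,\mathrm{err}(W,X;F_X)=O(\epsilon\log\ell)$.*

**Proof:** Consider a word $Y=f_{a'_i}(X',X'')$ of the binary tree. The distribution of the pair $(X',X'')$ does not depend on $a'_i$. By Lemma 9 and (1), there are maps from $Y$ to each child whose error, averaged over $a'_i$, is $O(\epsilon)$.

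Since $|F(\Lambda)|\le L$, inequality (1) also gives, for any three words,
$$\mathrm{err}(W,X;F'\circ F)\le\mathrm{err}(W,Y;F)+\mathrm{err}(Y,X;F')+3\epsilon.$$
Compose the $e$ maps on the path from the root to $X$. ∎

### 3.3 The final digests are spread out

**Lemma 11** *If $\varphi$ is unsatisfiable, then every local family satisfies*
$$\mathbf E_\theta\max_\Lambda\Pr(Z_\theta\in\Lambda)\le\eta+o(1).$$

**Proof:** We first define a decoder that does not depend on the test. For an internal node $v$ of height $j$, Lemma 10 gives maps $F_v=(F_{v,1},\dots,F_{v,\ell})$ from $W_v$ to the words of the children. The distribution of $F_v(W_v)$ does not depend on $a_j$. Let $G_v$ be the map that Lemma 9 gives for this distribution and the seed $a_j$.

Given a value $y$ at the root, apply the maps $G_v$ down the tree and read the first bits at the leaves. This produces an assignment $\zeta(y)$ to $\psi$. The map $\zeta$ depends only on $\mathbf a$ and $\mathbf a'$.

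For each $\theta$, choose a maximizing $\Lambda$ and write $Z=Z_\theta$. Lemma 10, applied to $\mathcal X$, decodes each value $z$ of $Z$ to values $X[z]$ for $X\in\mathcal X$. The events
$$\mathcal B_X=\{Z\in\Lambda,\ X\ne X[Z]\}$$
have probability $O(\epsilon\log\ell)$ on average over $\mathbf a''$. Call $z\in\Lambda$ *sound* if

- (i) the values $X[z]$ satisfy the clauses of $\kappa$ and the partial-sum gates of all active nodes;
- (ii) $F_v(W_v[z])=(Y_{v_1}[z],\dots,Y_{v_\ell}[z])$ for all active $v$;
- (iii) $G_v(Y_v[z])=F_v(W_v[z])$ for all active $v$.

We use (1) to bound the probability that $Z$ is an unsound member of $\Lambda$.

A failure of one gate or clause in (i) implies $\mathcal B_X$ for one of its at most three words.

A failure of coordinate $i$ in (ii) implies $\mathcal B_{W_v}$, or $\mathcal B_{Y_{v_i}}$, or the event
$$\{W_v\in W_v[\Lambda],\ Y_{v_i}\ne F_{v,i}(W_v)\}.$$
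By Lemma 10, the last event has average probability $O(\epsilon\log\ell)$.

If (i) and (ii) hold, then $Y_v[z]=f_{a_j}(F_v(W_v[z]))$. A failure of (iii) then implies either $\mathcal B_{W_v}$, or that $x=F_v(W_v)$ satisfies $f_{a_j}(x)\in Y_v[\Lambda]$ and $G_v(f_{a_j}(x))\ne x$. By Lemma 9, the latter has average probability at most $3\epsilon$.

Both lemmas take a maximum over lists inside the expectation, so it does not matter that $\Lambda$ depends on all of $\theta$. There are $O(\ell^3)$ conditions in all. Hence unsound values have average probability $O(\ell^3\epsilon\log\ell)=o(1)$.

If $z$ is sound, (ii) and (iii) show that decoding from $Y_{\rm root}[z]$ reproduces $Y_v[z]$ along every path to a variable of $\kappa$. By (i), $\zeta(Y_{\rm root}[z])$ satisfies $\kappa$. Therefore
$$\Pr(Z\text{ is sound})\le\Pr(\zeta(Y_{\rm root})\text{ satisfies }\kappa)+\Pr(\mathcal B_{Y_{\rm root}})+3\epsilon.$$
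The distribution of $\zeta(Y_{\rm root})$ does not depend on $\kappa$, so the first term averages to at most $(1-\gamma)^g\le\eta$. ∎

### 3.4 Putting it together

**Proof (of Theorem 8):** For each $\theta$ and each extractor seed $y$, introduce an *output* $O=\mathrm{Ext}(Z_\theta,y)$, a variable with $\ell/5$ bits. Legal assignments must also respect these equations.

Create a table for every set consisting of at most four words and at most $r$ outputs. Its labels are the legal assignments, and it has a restriction arc to each proper subset. For each sequence $(O_1,\dots,O_r)$ of outputs, add a marked table. It receives an arc from the table $\{O_1,\dots,O_r\}$ that concatenates the outputs and keeps the first $h$ bits.

There are $N^{O(1)}2^{o(h)}$ tables, which is at most $H^{0.01}$ for large $c_1$. Each has at most $2^{4\ell+h+r}\le H^{1.1}$ labels. A satisfying assignment of $\psi$ gives a solution by evaluating all gates and outputs.

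Now let $\varphi$ be unsatisfiable, and take an $H^{-0.1}$-fractional solution. Fix $j\le r$ and outputs $O_1,\dots,O_{j-1}$, and let $V$ be the set of these outputs. For an assignment $o$ to $V$ and a set $S$ of at most four words, put $\nu_S^o=\mu_{S\cup V}(\cdot,o)$. Define
$$\Delta(o)=\sum_{S'\subset S}\big\|(\text{marginal of }\nu^o_S\text{ on }S')-\nu^o_{S'}\big\|_1,$$
where the sum is over all such pairs of sets. Then $\sum_o\Delta(o)\le H^{0.02}H^{-0.1}$.

Call $o$ *good* if $\Delta(o)<\epsilon\mu_V(o)/3$. The other assignments have total probability at most $3H^{-0.08}/\epsilon=o(1)$ under $\mu_V$. For good $o$, the terms with $S'=\emptyset$ show that each $\nu_S^o/\mu_V(o)$ has total mass within $\epsilon/3$ of $1$. So normalizing the $\nu^o_S$ gives a local family.

Apply Lemma 11 to this family. Remove the mass of the $\lfloor L\rfloor$ likeliest values of $Z_\theta$, and spread it uniformly over $\mathbb F_2^\ell$. All probabilities are then at most $2/L$, and the average change in $\ell_1$ is at most $2\eta+o(1)$. By Lemma 6, the distribution of $\mathrm{Ext}(Z_\theta,y)$ given $o$ is within $3\eta+o(1)$ of uniform, on average over $\theta$ and $y$.

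Let $O_j=\mathrm{Ext}(Z_\theta,y)$. Comparison with the table $V\cup\{Z_\theta,O_j\}$ shows that $\mu_{V\cup\{O_j\}}$ is within $2H^{-0.1}$ of the image of $\mu_{V\cup\{Z_\theta\}}$. Thus, on average over the choice of $O_j$,
$$\big\|\mathrm{law}(O_1,\dots,O_j)-\mathrm{law}(O_1,\dots,O_{j-1})\times\upsilon\big\|_1\le3\eta+o(1).$$
Summing over $j$, the average distance of a marked table from uniform is at most $3r\eta+o(1)\le1/5$. ∎

## 4 From tables to sign matrices

**Theorem 12** *Given $\varphi$ and integers $s\ge N^{c_1}$, $1\le b\le s^{0.01}$ and $\log_2s\le J\le s$, one can construct in time $\mathrm{poly}(s,16^b)$ a sign matrix $A$ with at most $4\cdot16^bs^2$ rows and at most $6bs^2$ columns such that*

- *if $\varphi$ is satisfiable, then $\mathrm{opt}(A)\le2^{J+3}$;*
- *otherwise, $\mathrm{opt}(A)\ge10^{-8}\,2^Jbs$.*

### 4.1 Setup

We build a matrix with entries in $\{-1,0,1\}$ and then apply Lemma 3.

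Apply Theorem 8 with a power of two $H\in[bs,2bs)$, and let $P$ be the number of tables. Make a list $\mathcal T$ of the marked tables, repeating each equally often, whose length $T$ lies in $[P,2P]$. Choose a power of two $Q$ with
$$\frac{s}{2bT}<Q\le\frac s{bT}.$$
Then $Q\ge H^{0.97}/8$. The variables, all nonnegative integers, are:

- a *tolerance* $t$, and $w_1,\dots,w_J$, where we write $w=w_{\log_2Q}$;
- a vector $u_p$ indexed by $\Sigma_p$, for each table $p$;
- a vector $x_{\beta,p,i}$ indexed by $\{0,1\}^h$, for each $\beta\in[b]$, each entry $p$ of $\mathcal T$, and each $i\in[Q]$.

There are three kinds of rows.

**Scale rows.** For each $j\in[J]$, require $w_j-t-\sum_{i<j}w_i\ge1$.

**Consistency rows.** Let $F_1,\dots,F_d$ be linear forms with disjoint supports and coefficients $\pm1$, not involving $t$. To *enforce* them, take a Sylvester Hadamard matrix of order in $[d,2d)$. For each of its rows $\chi$, require $t\pm\sum_{i\le d}\chi_iF_i\ge1$. These constraints hold if $t=1$ and the forms vanish. In any solution, orthogonality gives $\sum_iF_i^2\le t^2$, and so
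$$\sum_i|F_i|\le\sqrt d\,t.\tag2$$
Enforce each of the following families separately:

- for each table $p$, the single form $\sum_\sigma u_p(\sigma)-w$;
- for each arc $(p,p',\pi)$, the coordinates of $\pi_*u_p-u_{p'}$;
- for each $\beta$ and each entry $p$ of $\mathcal T$, the coordinates of $\sum_ix_{\beta,p,i}-u_p$.

**Variance rows.** Let $x_\beta$ collect the vectors $x_{\beta,p,i}$ with a given $\beta$, and put
$$\bar x_{\beta,p}=\frac1Q\sum_ix_{\beta,p,i},\qquad V_\beta=\sum_{p,i}\|x_{\beta,p,i}-\bar x_{\beta,p}\|_2^2.$$
Choose a power of two $Q'\in[TH,4TH)$ such that $QQ'$ is a square. Assign distinct columns of the Sylvester Hadamard matrix of order $Q'$ to the pairs $(p,\sigma)$.

Let $\Omega$ consist of the pairs $\omega=(\chi,\chi')$ of rows of the Sylvester Hadamard matrices of orders $Q$ and $Q'$. Define $g_\omega(p,i,\sigma)=\chi_i\chi'_{p,\sigma}$, except that $g_\omega=0$ when $\chi$ is the constant row. Then $g_\omega\cdot x_\beta=0$ whenever $x_{\beta,p,i}$ does not depend on $i$. By Parseval's identity,
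$$\mathbf E_\omega(g_\omega\cdot x_\beta)^2=V_\beta.\tag3$$

Put the graph of Lemma 7 on $\Omega$. For every walk $(\omega_1,\dots,\omega_b)$ and every choice of signs, require
$$t+\sum_{\beta=1}^b\pm\,g_{\omega_\beta}\cdot x_\beta\ge1.$$

Since $|\Omega|\le8s^2$, there are at most $8s^2\cdot8^{b-1}2^b=16^bs^2$ variance rows. The vectors $x_{\beta,p,i}$ account for $bTQH\le2bs^2$ columns. All other rows and columns number $o(s^2)$. So the size bounds of Theorem 12 hold after Lemma 3 is applied.

### 4.2 A walk lemma

**Lemma 13** *If $\phi_1,\dots,\phi_b:\Omega\to[0,\infty)$ satisfy $\mathbf E\,\phi_\beta^2\ge1$ for every $\beta$, then some walk has $\sum_\beta\phi_\beta(\omega_\beta)\ge b/1000$.*

**Proof:** For each $\beta$ there is an $i\ge1$ such that the set $\Omega_\beta=\{\omega:\phi_\beta(\omega)\ge2^{i-2}\}$ has density at least $8^{-i}$. Otherwise
$$\mathbf E\,\phi_\beta^2\le\frac14+\sum_{i\ge1}4^{i-1}8^{-i}=\frac12.$$
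Choose such an $i$ for each $\beta$. Some $i$ is chosen at least $b/(2i^2)$ times. Among the indices that chose it, there is a set $I$ of at least $b/(60i^3)$ that are congruent modulo $30i$.

Put $q=8^{-i}$, so that $0.9^{30i}\le q/2$. Consider walks of any given length at least $30i$ that start in a set of density at least $q/2$. By the expander mixing lemma, they reach all but at most a $q/2$ fraction of $\Omega$.

By induction along $I$, for each $\beta\in I$, a subset of $\Omega_\beta$ of density at least $q/2$ in $\Omega$ is reached by walks that visited all earlier sets $\Omega_{\beta'}$, $\beta'\in I$, at their prescribed times. Hence some walk has $\omega_\beta\in\Omega_\beta$ for all $\beta\in I$. Its sum is at least $2^{i-2}b/(60i^3)\ge b/960$. ∎

### 4.3 Bounding opt

**Proof (of Theorem 12):** Suppose that $\varphi$ is satisfiable, and let $(\sigma_p)$ solve the system. Set $t=1$ and $w_j=2^j$. Let $u_p$ be $Q$ times the indicator of $\sigma_p$, and let every $x_{\beta,p,i}$ be the indicator of $\sigma_p$. All rows hold, and the value is at most
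$$2^{J+1}+PQ+bTQ\le2^{J+1}+2s\le2^{J+2}.$$
Lemma 3 at most doubles this.

Now suppose that $\varphi$ is unsatisfiable. Take any feasible integer vector, and let $\lambda=w/Q$. The consistency rows force $t\ge1$. By the scale rows, the partial sums $t+w_1+\dots+w_j$ at least double at each step. It follows that
$$t\le2\lambda,\qquad\text{and the value of the solution is at least }2^J\lambda.\tag4$$
It suffices to prove $\lambda\ge10^{-8}bs$, so we may assume $\lambda\le H/4$.

Let $\xi=t/w\le2/Q\le16H^{-0.97}$. Each $u_p$ has sum within $t$ of $w$. Normalizing it therefore gives a distribution $\mu_p$ with $\|\mu_p-u_p/w\|_1\le\xi$. By (2), every arc satisfies
$$\|\pi_*\mu_p-\mu_{p'}\|_1\le(H^{0.55}+2)\xi\le H^{-0.1},$$
and every entry $p$ of $\mathcal T$ satisfies
$$\|\bar x_{\beta,p}/\lambda-\mu_p\|_1\le(\sqrt H+1)\xi=o(1).$$

Fix $\beta$. By Theorem 8, the average of $|H\bar x_{\beta,p}(\sigma)/\lambda-1|$ over the $TH$ pairs $(p,\sigma)$ is at most $1/4$. So, for at least half of these pairs, the mean $z=\bar x_{\beta,p}(\sigma)$ satisfies
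$$\frac\lambda{2H}\le z\le\frac{3\lambda}{2H}\le\frac38.$$
Every integer $y$ satisfies $y^2\ge y$. Hence, for such a pair,
$$\sum_i(x_{\beta,p,i}(\sigma)-z)^2\ge Qz(1-z)\ge\frac{Q\lambda}{4H}.$$
Thus $V_\beta\ge TQ\lambda/8\ge s\lambda/(16b)$ for every $\beta$.

By (3), Lemma 13 applies to the functions $|g_\omega\cdot x_\beta|/\sqrt{s\lambda/(16b)}$. Take the walk it provides, and the signs that make every term nonpositive. That variance row and (4) give
$$2\lambda\ge t\ge\frac b{1000}\sqrt{\frac{s\lambda}{16b}}=\frac{\sqrt{bs\lambda}}{4000}.$$
Therefore $\lambda\ge10^{-8}bs$. ∎

### 4.4 Putting it together

**Proof (of Theorem 1):** Let $d=\min\{m,n\}$ and $\tau=\ln(2+m/n)$. For a small absolute constant $\delta\le1/16$, set
$$s=\big\lfloor\delta\min\{k,\sqrt{d/\tau}\}\big\rfloor,\qquad b=\big\lfloor\tfrac14\ln(m/s^2)\big\rfloor,\qquad J=\lfloor\log_2k\rfloor-3.$$
We have $m/s^2\ge(\ln2)/\delta^2$, so $b\ge\frac18\ln(m/s^2)\ge1$. Also $2^J\ge k/16\ge s$, and both $b$ and $J$ are $O(\alpha\log N)$. With $c_0=3c_1$, Theorem 12 applies and runs in polynomial time.

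The number of rows is at most $4(m/s^2)^{0.7}s^2\le m$. Since $y\ln(m/y)$ is increasing for $y\le m/3$, the number of columns is at most
$$\frac32s^2\ln\frac m{s^2}\le\frac32\cdot\frac{\delta^2d}\tau\ln\frac{m\tau}{\delta^2d}\le\frac32\delta^2\big(2+3\ln(1/\delta)\big)d\le n.$$
Duplicate rows and columns to reach size exactly $m\times n$. This does not change the optimum, which is at most $k$ if $\varphi$ is satisfiable and $\Omega(kbs)$ otherwise.

It remains to bound $bs$. If $k\le\sqrt{d/\tau}$, then $m/s^2\ge2+m/k^2$, and so $bs=\Omega(k\ln(2+m/k^2))$. Otherwise $m/s^2\ge2+m/n$, and so $bs=\Omega(\sqrt{d\tau})=\Omega(\rho(m,n))$. In both cases $bs=\Omega(R(k,m,n))$, with an absolute constant. ∎

## 5 A matching upper bound

This section combines known methods. It uses the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [15], as applied to sparse approximation in [20]; see also [7].

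We need the algorithmic form of Spencer's theorem [21, 3, 16], which was made deterministic in [13]. For a sign matrix $B$ with $m$ rows and $d\le m$ columns, it finds in polynomial time a vector $\chi\in\{-1,1\}^d$ with $\|B\chi\|_\infty\le C_0\rho(m,d)$, where $C_0$ is an absolute constant.

**Theorem 14** *Given a feasible $A\in\{-1,1\}^{m\times n}$, a solution of value $O(\mathrm{opt}\cdot R(\mathrm{opt},m,n))$ can be found in deterministic polynomial time.*

**Proof:** Compute an optimal vertex $\mathbf x^*$ of the linear program. It has at most $m$ nonzero coordinates, and its value is $k=\mathrm{opt}_L(A)\ge1$. For a large constant $C$, put $\lambda=C\,R(k,m,n)$ and $d=\min\{n,\lambda k\}$.

Round $\lambda\mathbf x^*$ down to multiples of $2^{-K}$, where $K=\lceil\log_2n\rceil$. This changes each row by at most $1$.

For $j=K,\dots,1$, consider the coordinates that are odd multiples of $2^{-j}$. Find a vector $\chi$ for the corresponding columns as above. Add $2^{-j}\chi$ or $-2^{-j}\chi$, choosing a sign that does not increase the sum. The vector remains nonnegative, its support does not grow, and its coordinates become multiples of $2^{-j+1}$.

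The sum never exceeds $\lambda k$, so step $j$ involves at most $2^jd$ coordinates. The function $\rho$ is increasing in its second argument, and $\rho(m,2^jd)\le2^{j/2}\rho(m,d)$. So step $j$ changes each row by at most $C_02^{-j/2}\rho(m,d)$. The final integer vector $\mathbf x$ therefore satisfies
$$A\mathbf x\ge\big(\lambda-1-3C_0\rho(m,d)\big)\mathbf 1.$$

Write $R=R(k,m,n)$. If $R=\rho(m,n)$, then $\rho(m,d)\le R$. Otherwise $R=k\ln(2+m/k^2)$, and
$$\rho(m,d)^2\le\lambda k\ln\Big(1+\frac m{\lambda k}\Big)\le CR^2.$$
Since $R\ge\ln2$, a large enough $C$ makes $\mathbf x$ feasible in both cases. Its value is at most $CkR(k,m,n)$. This expression is increasing in $k$, and $k\le\mathrm{opt}(A)$. ∎
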